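\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Adv}{Adv}

\title{Recovering homogeneous block-sparse Tensor Trains of any Degree\\ from nearly $d^2$ random Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A block-sparse tensor train with bounded block sizes describes a homogeneous polynomial of degree $g$ in $d$ variables by $O(d)$ parameters, while the ambient space has dimension of order $d^g$.
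We prove that, for every fixed degree, all such polynomials can be recovered from $d^2$ independent samples with $d^3$ operations, up to logarithmic factors.
This holds for the orthonormal polynomials of any measure with infinite support and finite moments.
It needs no incoherence, conditioning or initial guess, and it tolerates noise and model error.
Lower bounds in the low-degree model indicate that $2$ is the smallest exponent valid for all degrees, and that no such exponent exists without homogeneity.
\end{abstract}

\section{Introduction}

Tensor trains~\cite{Ose11} are widely used to fit functions of many variables to random samples.
One hopes that a model with few parameters needs few samples.
The worst-case theory of nonlinear least squares does not confirm this, since its central quantity, the variation constant, is the same for a set of tensor trains and for the ambient linear space~\cite{EST22}.
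G\"otte, Schneider and Trunschke~\cite{GST21} therefore shrink the ambient space to the homogeneous polynomials of degree $g$.
The coefficient tensors of these polynomials are eigenvectors of a particle number operator, and their components are block-sparse~\cite{BGP22}.
With blocks of size $\rho$ there are $O(g^2\rho^2d)$ parameters.
The variation constant, however, is of order $d^g$ and does not depend on $\rho$.
So the question remains whether an efficient algorithm can turn low rank into a small sample size.

Several results come close to this question.
Risk bounds in terms of the number of parameters are known for global minimizers of the empirical error~\cite{MN22}, but these come without an efficient algorithm.
Local bounds require a good initial guess and a form of incoherence~\cite{Tru21}.
Guarantees for iterative methods use a restricted isometry property~\cite{QWZ24}, or incoherence and at least the square root of the ambient dimension in samples~\cite{CLX22}.
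An exponent of $d$ that does not grow with the degree is known for sparse polynomials~\cite{APVZ14} and, under the Gaussian measure, for non-degenerate polynomials in a few linear forms~\cite{CM20}.
For certain polynomials in one feature of degree $k$, about $d^k$ samples suffice~\cite{WNL23}.
Block-sparse tensor trains need not have any of these structures, even if $\rho=1$.
We know of no earlier polynomial-time guarantee for them in which the exponent of $d$ stays bounded as $g$ grows.

In this work we prove such a guarantee for the entire class.
Every homogeneous block-sparse tensor train can be recovered from
\[
  d^2\,(\rho\log 2d)^{O_g(1)}
\]
independent samples, at a cost that is almost linear in the size of the data.
Homogeneity refers to the orthonormal dictionary of the sampling measure, as for the Legendre dictionary in~\cite{GST21}.
For exact data the accuracy enters only logarithmically.
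We also give evidence, in the low-degree model, that the exponent $2$ cannot be lowered for all degrees at once and that sums of trains of different degrees admit no bounded exponent.
Homogeneity thus appears to be responsible for tractability, and not only for compression.

The algorithm correlates the \emph{squared} function values with test polynomials, an idea used for sparse polynomials in~\cite{APVZ14}.
As in the tomography of matrix product states~\cite{CPF10,BBK24}, we would like to retain the dominant eigenvectors of reduced density matrices.
Real point values, however, only show us the sum of such a matrix and its partial transposes, and this sum does not determine its range.
Our main observation is that the partial transposes are small outside the span of products of dominant vectors \emph{of lower degree}.
This allows us to compute, by induction on the degree, small spaces that nearly contain the unknown ones.
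Growing subspaces degree by degree is familiar from implicit moment methods for mixtures and positive networks~\cite{LL22,Zhe26}.
Those methods profit from positive semidefinite moment matrices, while the matrices that we observe are indefinite.

Section~\ref{sec:notation} fixes the notation.
Section~\ref{sec:theory} states the main theorem and proves the structural results behind it.
Section~\ref{sec:method} presents the algorithm and completes the proof, and Section~\ref{sec:lower} contains the lower bounds.

\section{Notation}\label{sec:notation}

Throughout, $d\ge2$, $g\ge1$ and $\N_d=\{1,\dots,d\}$.
We fix a probability measure $\mu$ on $\R$ with infinite support and finite moments, and denote its orthonormal polynomials by $\Psi_0=1,\Psi_1,\dots$, where $\deg\Psi_m=m$.
For the standard Gaussian measure $\gamma$ these are the normalized Hermite polynomials $h_m$.
The letter $C$ denotes constants that depend only on $g$ and $\mu$ and may change between occurrences.
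We write $\|\cdot\|_q$ for $L^q$-norms and $\|\cdot\|$ for Frobenius norms.

\subsection{Sets of Polynomials}

Let $x\sim\mu^{\otimes d}$ and $\Psi_\alpha(x)=\prod_k\Psi_{\alpha_k}(x_k)$.
The space of homogeneous polynomials of degree $g$ is
\[
  W_g^d=\Big\{\sum_{|\alpha|=g}c(\alpha)\Psi_\alpha\Big\}.
\]
For $I\subseteq\N_d$ let $c_I$ be the unfolding of $c$ with row index $\alpha_I=(\alpha_k)_{k\in I}$.
It is block diagonal, with one block $c_{I,a}$ for each value $a$ of $|\alpha_I|$.

\begin{definition}
The set of \emph{block-sparse tensor trains} with block size $\rho\ge1$ is
\[
  B_\rho(W_g^d)=\{u\in W_g^d:\ \rank c_{\N_k,a}\le\rho\ \text{ for all }k,a\}.
\]
Its inhomogeneous counterpart is $S_{g,\rho}^d=\bigoplus_{a=0}^gB_\rho(W_a^d)$.
\end{definition}

These are the sets of~\cite{GST21}, described by ranks instead of components.

\begin{example}
For arbitrary $a_1,\dots,a_g\in\R^d$ the polynomial $\sum_{k_1<\dots<k_g}\prod_{i=1}^g a_i(k_i)\Psi_1(x_{k_i})$ has block size $1$.
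In general it has $\binom dg$ nonzero coefficients.
\end{example}

It is convenient to work on a balanced tree~\cite{Gra10}.
Starting from the root $\N_d$, split each interval with more than one element into two intervals whose sizes differ by at most one.
The resulting tree $\mathcal T$ has depth $L=\lceil\log_2d\rceil$.
Let
\[
  H_R(W_g^d)=\{u\in W_g^d:\ \rank c_I\le R\ \text{ for all }I\in\mathcal T\}.
\]
An interval is attached to the rest of a tensor train by at most two edges, each of rank at most $(g+1)\rho$. Hence
\begin{equation}\label{eq:inclusion}
  B_\rho(W_g^d)\subseteq H_R(W_g^d)\qquad\text{for }R=(g+1)^2\rho^2.
\end{equation}

\subsection{Symmetric Tensors}

Let $E_j(I)=(\R^I)^{\otimes j}\subseteq(\R^d)^{\otimes j}$, and let $\Sigma_j(I)$ be the subspace of symmetric tensors, with $\Sigma_0(I)=\R$.
We denote the orthogonal projection onto the symmetric tensors by $\Sym$ and put $\psi\vee\phi=\Sym(\psi\otimes\phi)$.
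For subspaces, $U\vee U'$ is the span of all such products.
Let $e^\alpha$ be the $\vee$-product that contains the unit vector $e_k$ exactly $\alpha_k$ times.
Then
\[
  [e^\alpha]:=\sqrt{\alpha!/|\alpha|!}\;\Psi_\alpha
\]
defines a linear isometry $\psi\mapsto[\psi]$ from $\Sigma_j(\N_d)$ onto $W_j^d$.
The \emph{weight} of the variable $k$ in $A\in\Sigma_j(\N_d)$, $j\ge1$, is
\begin{equation}\label{eq:weight}
  w_k(A)=\|A(k,\cdot)\|^2=\sum_\alpha\frac{\alpha_k}{j}\,a(\alpha)^2,\qquad\text{where }[A]=\sum_\alpha a(\alpha)\Psi_\alpha .
\end{equation}

The sought polynomial is always written as $u=[T]$, and we abbreviate $w_k=w_k(T)$ and $w(I)=\sum_{k\in I}w_k$.
For $1\le j\le g$ let $T_{(j)}$ be the $d^j\times d^{g-j}$ unfolding of $T$.
We define the reduced density matrix and the associated seminorm on $E_j(\N_d)$ by
\[
  G_j=T_{(j)}T_{(j)}^\top,\qquad |\psi|_T=\|T_{(j)}^\top\psi\| .
\]
By the symmetry of $T$ and the Cauchy--Schwarz inequality, every $\psi\in E_j(I)$ satisfies
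\begin{equation}\label{eq:seminorm}
  |\psi|_T=|\Sym\psi|_T,\qquad |\psi|_T^2\le w(I)\|\psi\|^2,\qquad |e_k\vee\psi|_T\le|\psi|_T\quad(j<g).
\end{equation}

\begin{definition}
The \emph{defect} of a subspace $U\subseteq\Sigma_j(I)$ is
\[
  \Delta_I(U)=\sup\{|\psi|_T^2:\ \psi\in E_j(I),\ \psi\perp U,\ \|\psi\|\le1\}.
\]
\end{definition}

By~\eqref{eq:seminorm} it suffices to take the supremum over symmetric $\psi$.
For $j=g$ and $I=\N_d$ the defect is the squared distance from $T$ to $U$.

\subsection{Hierarchical Representations}\label{subsec:representations}

No tensor is ever stored entrywise.
A \emph{representation of width $N$} of $\psi\in\Sigma_j(I)$, $I\in\mathcal T$, assigns to every node $J\subseteq I$ a list of at most $N$ symmetric tensors supported on $J$.
At a leaf $\{k\}$ these are powers of $e_k$.
At an inner node they are given as linear combinations of products $\phi'\vee\phi''$ of members of the children's lists.
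The list of $I$ contains $\psi$.
Only orders up to $2g$ will occur.
If $\phi'$ and $\phi''$ have orders $a$ and $b$ and disjoint supports, then
\[
  [\phi'\vee\phi'']=\tbinom{a+b}{a}^{-1/2}[\phi'][\phi''].
\]
So this is the hierarchical Tucker format for the coefficients of $[\psi]$.
Inner products and point values $[\psi](x)$ are computed from the leaves to the root in $C|I|N^{O(1)}$ operations.
Sums are represented by joining the lists, and $\vee$-products by taking pairwise products of their members.

Given $K\subseteq I$, let $\pi_i\psi$ retain those entries of $\psi$ that have exactly $i$ indices in $K$ and set the others to zero.
Since $\pi_i(\phi'\vee\phi'')=\sum_{l}\pi_l\phi'\vee\pi_{i-l}\phi''$, this operation multiplies the width by at most $2g+1$.
We count real arithmetic operations and charge $O(N^3)$ for the eigenvalue or singular value decomposition of an $N\times N$ matrix.

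\subsection{The Regression Problem}

We observe $M$ independent copies of $(x,y)$, where
\begin{equation}\label{eq:data}
  x\sim\mu^{\otimes d},\qquad y=u(x)+\zeta(x)+\xi,\qquad \|u\|_2\le1 .
\end{equation}
The function $\zeta$ is an unknown model error.
The noise $\xi$ is independent of $x$ and satisfies $\E\xi=0$ and $\|\xi\|_4\le\sigma$.
The algorithm knows $\mu,g,\rho$ and $\sigma$, but cannot choose the points.

\section{Theoretical Foundation}\label{sec:theory}

\subsection{Sample Complexity}

Our main result is the following.

\begin{theorem}\label{thm:main}
There is a factor $\Lambda=C(\rho L)^{O(g6^g)}$, with an absolute constant in the exponent, for which the following holds.
Let $u\in B_\rho(W_g^d)$ in~\eqref{eq:data}, let $\varepsilon,\delta\in(0,\frac12]$ and $s=1+\sigma/\varepsilon$, and assume $\|\zeta\|_4\le\varepsilon/(\Lambda sd)$.
Then Algorithm~\ref{alg:refine} uses at most
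\[
  M=\Lambda\,s^4\,d^2\,\log\frac1\varepsilon\,\log\frac1{\varepsilon\delta}
\]
samples and $\Lambda dM$ operations.
With probability at least $1-\delta$ it returns $\hat u\in H_{R+1}(W_g^d)$, where $R=(g+1)^2\rho^2$, such that $\|\hat u-u\|_2\le\varepsilon$.
\end{theorem}

\begin{corollary}\label{cor:exact}
If $y=u(x)$, the output can be chosen in $B_\rho(W_g^d)$.
In this case $M=\Lambda d^2\log^2(d/(\varepsilon\delta))$ samples and $\Lambda dM$ operations suffice, with $\Lambda$ of the same form.
\end{corollary}

For fixed $g$ and $\rho=d^{o(1)}$ we have $\Lambda=d^{o(1)}$.
The theorem also applies to exact values of a function $f$ outside the model class.
Taking $\zeta=f-u$, every accuracy $\varepsilon\ge\Lambda d\|f-u\|_4$ is admissible.
Both statements are proved in Section~\ref{subsec:refine}.

We will construct spaces $U_j(I)\subseteq\Sigma_j(I)$ of small dimension whose defects are small \emph{relative to the weight of $I$}.
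The weights on one level of the tree sum to at most $1$, so the errors accumulate over $L$ levels and not over $d$ nodes.
Weights below $1/d$ need not be resolved, which leads to the sample size $d^2$.

\subsection{The Square of a Homogeneous Polynomial}

We need a standard version of Bonami's lemma (cf.~\cite{MOO10}) and include the short proof.

\begin{lemma}\label{lem:moments}
Let $x_1,\dots,x_d$ be independent, each with law $\mu$ or $\gamma$.
Then $\|q\|_4\le C\|q\|_2$ for all polynomials $q$ of total degree at most $2g$.
\end{lemma}

\begin{proof}
Let $A_0^2$ bound $\sum_{m=1}^{2g}\|\Psi_m\|_4^2$ for both laws and their respective dictionaries.
We show $\|q\|_4\le(2A_0)^D\|q\|_2$ for $\deg q\le D\le2g$ by induction on the number of variables.
Write $q=q_0+q'$ with $q'=\sum_{m\ge1}\Psi_m(x_d)q_m$, where no $q_m$ depends on $x_d$.
Since $\deg q_m\le D-1$ for $m\ge1$,
\[
  \|q'\|_4\le\sum_{m\ge1}\|\Psi_m\|_4\|q_m\|_4\le A_0(2A_0)^{D-1}\|q'\|_2 .
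\]
From $\E[q_0^3q']=0$ and $4q_0q'^3\le2q_0^2q'^2+2q'^4$ we get
$\|q\|_4^2\le\|q_0\|_4^2+4\|q'\|_4^2\le(2A_0)^{2D}\|q\|_2^2$.
\end{proof}

A first consequence of homogeneity is that $u^2$ reveals the weights.

\begin{lemma}\label{lem:weights}
There is a univariate polynomial $\omega$ of degree at most $2g$, depending only on $g$ and $\mu$, such that $\E\,\omega(x_k)=0$ and $\E[u^2\omega(x_k)]=w_k$ for all $u\in W_g^d$.
\end{lemma}

\begin{proof}
The polynomials $\Psi_0^2,\dots,\Psi_g^2$ have distinct degrees and are thus linearly independent in $L^2(\mu)$.
So their span contains an $\omega$ with $\E[\Psi_m^2\omega]=m/g$ for $0\le m\le g$.
Write $u=\sum_m\Psi_m(x_k)u_m$, where $u_m$ does not depend on $x_k$.
The $u_m\in W_{g-m}^d$ are mutually orthogonal.
Hence $\E[u^2\omega(x_k)]=\sum_m\frac mg\|u_m\|_2^2$, which is $w_k$ by~\eqref{eq:weight}.
\end{proof}

More generally, $u^2$ reveals the symmetrization of $G_j$, viewed as a tensor of order $2j$.
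This is exact for the Gaussian measure.
For other measures we use Lindeberg's replacement argument in the manner of~\cite{MOO10}.

\begin{lemma}\label{lem:square}
For $1\le j\le g$, $J\subseteq\N_d$ and $A\in\Sigma_{2j}(J)$,
\[
  \Big|\E\big(u^2[A]\big)-\tbinom gj\tbinom{2j}j^{1/2}\langle G_j,A\rangle\Big|\le C\Big(\sum_{k\in J}w_k^2\Big)^{1/2}\|A\| .
\]
In particular, $|\E(u^2[A])|\le C\,w(J)\|A\|$.
\end{lemma}

\begin{proof}
Let first $\mu=\gamma$.
For symmetric $\psi$ of order $n$, the polynomial $\mathcal I_n(\psi)=\sqrt{n!}\,[\psi]$ is the multiple Wiener integral of $\psi$.
The product formula~\cite[Theorem 2.7.10]{NP12} reads
\[
  \mathcal I_g(T)^2=g!\,\|T\|^2+\sum_{j=1}^g(g-j)!\,\tbinom gj^2\,\mathcal I_{2j}(\Sym G_j).
\]
Taking the inner product with $[A]/g!$ shows that the difference in the claim vanishes.

For general $\mu$ we keep $T$ and $A$ fixed and replace $(\mu,\Psi)$ by $(\gamma,h)$ in one variable after the other.
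At variable $k$, split $[T]=p_0+p_1$ and $[A]=q_0+q_1$, where $p_0$ and $q_0$ collect the terms with $\alpha_k=0$.
Expand $\E[(p_0+p_1)^2(q_0+q_1)]$.
By orthonormality, every term with at most two factors of subscript $1$ is unchanged by the replacement.
Before and after it, Lemma~\ref{lem:moments} and~\eqref{eq:weight} bound the remaining term by
\[
  |\E[p_1^2q_1]|\le\|p_1\|_4^2\|q_1\|_2\le C\,w_k\,w_k(A)^{1/2}.
\]
We sum over $k$ and apply the Cauchy--Schwarz inequality, using $\sum_kw_k(A)=\|A\|^2$ and $w_k(A)=0$ for $k\notin J$.
The last claim follows because the restriction of $G_j$ to $E_j(J)$ is positive semidefinite with trace at most $w(J)$.
\end{proof}

The symmetrization does lose information.

\begin{example}
Let $\mu=\gamma$ and $u_\pm=(x_1x_3\pm x_2x_4)x_5+(x_1x_4\mp x_2x_3)x_6$.
For both signs, $\E[u_\pm^2\mid x_1,\dots,x_4]=(x_1^2+x_2^2)(x_3^2+x_4^2)$.
Yet the two spaces spanned by the factors of $x_5$ and $x_6$ are orthogonal to each other.
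\end{example}

In this example the ambiguity lies within the products of four linear functions.
The next lemma shows that this is the general situation: away from products of tensors of lower order, the symmetrization determines $|\psi|_T$ up to a small error.

\begin{lemma}\label{lem:exchange}
Let $v\ge w(I)$ and $0<\theta\le1$, and let $U_t\subseteq\Sigma_t(I)$ satisfy $\Delta_I(U_t)\le\theta v$ for $1\le t<j$.
If $\psi\in\Sigma_j(I)$ is orthogonal to $U_t\vee U_{j-t}$ for all $1\le t<j$, then
\[
  \Big|\tbinom{2j}j\langle G_j,\psi\vee\psi\rangle-2|\psi|_T^2\Big|\le C\sqrt\theta\,v\,\|\psi\|^2 .
\]
\end{lemma}

\begin{proof}
For $0\le t\le j$ view tensors of order $j$ as $d^t\times d^{j-t}$ matrices.
Let $T_l=T(\cdot,l)$, $l\in\N_d^{g-j}$, be the slices of $T$ of order $j$, and define
\[
  X_t(\phi,\phi')=\sum_l\tr\big(T_l\phi^\top T_l\phi'^\top\big).
\]
The tensor $\binom{2j}j\psi\vee\psi$ is the sum over all ways to assign $j$ of the $2j$ indices to the first copy of $\psi$ and the rest to the second.
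In $\binom jt^2$ of these the first copy receives exactly $t$ column indices of $G_j$.
As $T$ and $\psi$ are symmetric, this gives
\[
  \tbinom{2j}j\langle G_j,\psi\vee\psi\rangle=\sum_{t=0}^j\tbinom jt^2X_t(\psi,\psi),\qquad X_0(\psi,\psi)=X_j(\psi,\psi)=|\psi|_T^2 .
\]
Now fix $0<t<j$ and put
\[
  \operatorname{col}(\phi)^2=\sum_l\|\phi^\top T_l\|^2,\qquad \operatorname{row}(\phi)^2=\sum_l\|T_l\phi^\top\|^2 .
\]
These are the sums of $|\cdot|_T^2$ over the columns and over the rows of $\phi$, respectively.
Since the trace is cyclic, the Cauchy--Schwarz inequality applies in two ways:
\[
  |X_t(\phi,\phi')|\le\min\{\operatorname{col}(\phi)\operatorname{col}(\phi'),\ \operatorname{row}(\phi)\operatorname{row}(\phi')\}.
\]
Let $P$ and $P'$ be the orthogonal projectors onto $U_t$ and $U_{j-t}$.
By assumption $P\psi P'=0$.
So the columns of $\psi'=\psi-P\psi$ are orthogonal to $U_t$, and the rows of $\psi''=P\psi$ are orthogonal to $U_{j-t}$.
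For $\|\psi\|=1$ the defect bounds and~\eqref{eq:seminorm} yield
\[
  \operatorname{col}(\psi')^2\le\theta v,\qquad\operatorname{row}(\psi'')^2\le\theta v,\qquad\operatorname{col}(\psi'')^2\le v .
\]
Expanding $\psi=\psi'+\psi''$ we obtain $|X_t(\psi,\psi)|\le(2\theta+2\sqrt\theta)v$.
\end{proof}

\subsection{Merging and Pruning}

Two operations take us from the children of a node to the node itself.
The first forms all products. It is the step that uses the rank bound.

\begin{lemma}\label{lem:merge}
Let $u\in H_R(W_g^d)$ and let $I\in\mathcal T$ have the children $I'$ and $I''$.
For $0\le a\le j$ let $U'_a\subseteq\Sigma_a(I')$ and $U''_a\subseteq\Sigma_a(I'')$, with $U'_0=U''_0=\R$.
Denote their defects by $\Delta'_a$ and $\Delta''_a$ for $a\ge1$.
Then $V=\sum_{a=0}^jU'_a\vee U''_{j-a}$ satisfies
\[
  \Delta_I(V)\le\Delta'_j+\Delta''_j+R\sum_{a=1}^{j-1}\tbinom ja(\Delta'_a+\Delta''_{j-a}).
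\]
\end{lemma}

\begin{proof}
Let $\psi\in\Sigma_j(I)$ be orthogonal to $V$, and let $\psi_a$ be its restriction to $(I')^a\times(I'')^{j-a}$.
Then
\[
  \psi=\sum_a\tbinom ja\Sym\psi_a,\qquad\|\psi\|^2=\sum_a\tbinom ja\|\psi_a\|^2,\qquad\psi_a\perp U'_a\otimes U''_{j-a}.
\]
If $|\psi_a|_T^2\le\lambda_a\|\psi_a\|^2$ for all $a$, the Cauchy--Schwarz inequality gives $|\psi|_T^2\le\sum_a\binom ja\lambda_a\|\psi\|^2$.
By definition we can take $\lambda_j=\Delta'_j$ and $\lambda_0=\Delta''_j$.

For $0<a<j$ view $\psi_a$ as a matrix.
As in the previous proof, split it orthogonally into $\chi'+\chi''$, where the columns of $\chi'$ are orthogonal to $U'_a$ and the rows of $\chi''$ are orthogonal to $U''_{j-a}$.
We claim that $|\chi'|_T^2\le R\Delta'_a\|\chi'\|^2$.

Let $S$ be a subset of the last $g-j$ modes.
Restrict $T$ so that its first $a$ indices $p$ and its indices $p'$ in the modes $S$ lie in $I'$, while the next $j-a$ indices $q$ and the remaining indices $q'$ lie outside $I'$.
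With rows $(p,p')$ and columns $(q,q')$, this matrix arises from a block of $c_{I'}$ by scaling and repeating rows and columns.
Its rank is at most $R$, and so
\[
  T(p,q,p',q')=\sum_{\nu}F_{S,\nu}(p,p')\,Y_{S,\nu}(q,q')
\]
with at most $R$ terms and matrices $Y_{S,\nu}$ that are orthonormal for each $S$.
Extending $\chi'$ by zero columns, we get
\[
  |\chi'|_T^2=\sum_S\Big\|\sum_\nu F_{S,\nu}^\top\chi'Y_{S,\nu}\Big\|^2\le R\sum_{S,\nu}\|F_{S,\nu}^\top\chi'\|^2 .
\]
For a column $\phi$ of $\chi'$, orthonormality shows that $\sum_{S,\nu}\|F_{S,\nu}^\top\phi\|^2$ is a sum of squares of distinct entries of $T_{(a)}^\top\phi$.
It is therefore at most $|\phi|_T^2\le\Delta'_a\|\phi\|^2$, which proves the claim.
Exchanging $I'$ and $I''$ gives $|\chi''|_T^2\le R\Delta''_{j-a}\|\chi''\|^2$.
Hence we can take $\lambda_a=R(\Delta'_a+\Delta''_{j-a})$.
\end{proof}

Merging alone would reproduce the whole ambient space.
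The second operation reduces the dimension to a bound that involves only lower degrees.

\begin{definition}\label{def:prune}
Let numbers $v_k\ge w_k$ with $v=\sum_{k\in I}v_k>0$, a threshold $\tau\in(0,1]$, spaces $U_t\subseteq\Sigma_t(I)$ for $0\le t<j$ with $U_0=\R$, and a space $V\subseteq\Sigma_j(I)$ be given.
Put $K=\{k\in I:v_k>\tau^2v\}$ and let $\pi_i$ be as in Section~\ref{subsec:representations}.
Consider the bilinear form
\[
  Q(\psi,\psi')=\E\big(u^2\,[\pi_0\psi\vee\pi_0\psi']\big)
\]
on $V$, and a symmetric estimate $\hat Q$ with $\|\hat Q-Q\|\le\tau v$.
Let $Z$ be the space of all $\psi\in V$ such that
\begin{enumerate}
\item[(a)] $\pi_i\psi\perp e_k\vee U_{j-1}$ for all $1\le i\le j$ and $k\in K$,
\item[(b)] $\pi_0\psi\perp U_t\vee U_{j-t}$ for all $1\le t<j$,
\item[(c)] $\psi$ is orthogonal to the eigenvectors of $\hat Q$ with eigenvalues greater than $\tau v$.
\end{enumerate}
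The \emph{pruned space} $U$ is the orthogonal complement of $Z$ in $V$.
\end{definition}

\begin{lemma}\label{lem:prune}
In Definition~\ref{def:prune} let $N_t=\dim U_t$, and assume $\Delta_I(U_t)\le\tau^3v$ for $1\le t<j$. Then
\[
  \Delta_I(U)\le\Delta_I(V)+C\tau v,\qquad\dim U\le C\tau^{-2}(1+N_{j-1})+\sum_{t=1}^{j-1}N_tN_{j-t}.
\]
\end{lemma}

\begin{proof}
Let $(\psi_\nu)$ be an orthonormal basis of $V$.
For any matrix $F$ the tensor $A=\sum_{\nu,\nu'}F_{\nu\nu'}\,\pi_0\psi_\nu\vee\pi_0\psi_{\nu'}$ has norm at most $\|F\|$.
Lemma~\ref{lem:square} gives $|\langle F,Q\rangle|=|\E(u^2[A])|\le Cv\|F\|$.
Thus $\|\hat Q\|\le Cv$, and (c) imposes at most $C\tau^{-2}$ linear conditions.
Since $|K|\le\tau^{-2}$, counting the conditions in (a) and (b) proves the dimension bound.

Let $\psi\in Z$ have norm $1$.
By (c) we have $Q(\psi,\psi)\le2\tau v$.
The tensor $\pi_0\psi$ is supported on $J=I\setminus K$, and $\sum_{k\in J}w_k^2\le\tau^2v^2$.
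So Lemma~\ref{lem:square} gives $\langle G_j,\pi_0\psi\vee\pi_0\psi\rangle\le C\tau v$.
By (b) we may apply Lemma~\ref{lem:exchange} with $\theta=\tau^3$, and we obtain $|\pi_0\psi|_T^2\le C\tau v$.

For $i\ge1$, each nonzero entry of $\pi_i\psi$ has $i$ of its $j$ indices in $K$. Therefore
\[
  \pi_i\psi=\frac ji\sum_{k\in K}e_k\vee(\pi_i\psi)(k,\cdot).
\]
By (a) the slices on the right are orthogonal to $U_{j-1}$, and for $j=1$ they vanish.
Their squared norms sum to at most $1$.
With~\eqref{eq:seminorm} we find $|\pi_i\psi|_T^2\le j^2|K|\tau^3v\le j^2\tau v$.
Altogether $|\psi|_T^2\le C\tau v$.

Finally, a tensor orthogonal to $U$ is the orthogonal sum of a tensor orthogonal to $V$ and an element of $Z$.
The defect bound follows from the Cauchy--Schwarz inequality.
\end{proof}

\section{Method Description}\label{sec:method}

One pass through the tree yields a coarse approximation.
We first analyze this pass and then apply it repeatedly to the residual.

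\subsection{One Pass through the Tree}

The data enter only through the following median-of-means estimates.

\begin{lemma}\label{lem:estimate}
Let $u\in W_g^d$ in~\eqref{eq:data}, let $\eta,\delta\in(0,\frac12]$ and $s\ge1+\|\xi\|_4$, and assume $\|\zeta\|_4\le\eta/(Cs)$ with $C$ large enough.
Let $q$ be a fixed polynomial of degree at most $2g$ with $\E q=0$ and $\|q\|_2\le1$.
Then $Cs^4\eta^{-2}\log(1/\delta)$ samples determine $\E[uq]$ and $\E[u^2q]$ up to an error $\eta$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Put $y_0=u(x)+\xi$ and let $i\in\{1,2\}$.
Since $\xi$ is independent of $x$ and $\E\xi=\E q=0$, we have $\E[y_0^iq]=\E[u^iq]$.
Lemma~\ref{lem:moments}, applied to $u$, $u^2$ and $q$, gives $\|y_0q\|_2\le Cs$ and
\[
  \|y_0^2q\|_2\le2\|u^2\|_4\|q\|_4+2\|\xi\|_4^2\le Cs^2 .
\]
By H\"older's inequality, $\E|(y^i-y_0^i)q|\le Cs\|\zeta\|_4\le\eta/20$.
We apply Chebyshev's inequality to $y_0^iq$ and Markov's inequality to the remainder.
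This shows that the mean of $y^iq(x)$ over $Cs^4\eta^{-2}$ samples has error at most $\eta$ with probability at least $4/5$.
By Hoeffding's inequality, the median of $C\log(1/\delta)$ independent means has the claimed property.
\end{proof}

The \emph{height} $h(I)$ of a node is its largest distance to a leaf below it.
Distinct nodes of equal height are disjoint.

\begin{algorithm}[Coarse recovery]\label{alg:coarse}
The input is a parameter $\theta\in(0,1)$.
Put $\theta_j=\theta^{6^{g-j}}$ and $\tau_j=\theta_j^2$, so that $\theta_{j-1}=\tau_j^3$.
\begin{enumerate}
\item Estimate each $w_k=\E[u^2\omega(x_k)]$ up to $1/d$, and add $2/d$ to obtain $v_k$.
\item Put $U_0(I)=\R$ at all nodes and $U_j(\{k\})=\Sigma_j(\{k\})$ at the leaves.
\item For $h=1,\dots,L$ and, within each $h$, for $j=1,\dots,g$, take a fresh batch of samples.
At every node $I$ of height $h$ with children $I'$ and $I''$:
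\begin{enumerate}
\item compute an orthonormal basis of $V=\sum_aU_a(I')\vee U_{j-a}(I'')$;
\item estimate the matrix of $Q$ in this basis, with $\tau=\tau_j$;
\item let $U_j(I)$ be the pruned space of Definition~\ref{def:prune} for $U_t=U_t(I)$.
\end{enumerate}
\item Let $(\psi_\nu)$ be an orthonormal basis of $U_g(\N_d)$.
Compute estimates $\hat c_\nu$ of $\E(u[\psi_\nu])$ from a fresh batch, and return $\tilde u=\sum_\nu\hat c_\nu[\psi_\nu]$.
\end{enumerate}
\end{algorithm}

\begin{proposition}\label{prop:coarse}
Let $u\in H_R(W_g^d)$ in~\eqref{eq:data}, $\delta\in(0,\frac12]$ and $s\ge1+\|\xi\|_4$.
Let $\theta\le1/(CRL)$ with $C$ large enough.
There is $\Lambda_0=C\theta^{-O(g6^g)}$ such that, if $\|\zeta\|_4\le1/(\Lambda_0sd)$, Algorithm~\ref{alg:coarse} achieves $\|\tilde u-u\|_2^2\le5\theta$ with probability at least $1-\delta$.
It uses at most $M_0=\Lambda_0s^4d^2\log(1/\delta)$ samples and $\Lambda_0dM_0$ operations, and $\tilde u$ has width at most $\Lambda_0$.
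\end{proposition}

\begin{proof}
Assume first that all estimates are as accurate as required.
Then $w_k+1/d\le v_k\le w_k+3/d$, so $v(I)=\sum_{k\in I}v_k$ lies between $1/d$ and $4$.
We show, in the order of computation, that
\begin{equation}\label{eq:invariant}
  \Delta_I(U_j(I))\le\frac{h(I)}L\,\theta_j\,v(I),\qquad\dim U_j(I)\le C_j\tau_1^{-2j},
\end{equation}
with constants $C_j\ge1$ that depend only on $g$ and $\mu$.
This is clear at the leaves.
At an inner node $I$, the spaces $U_t(I)$ with $1\le t<j$ have defect at most $\theta_{j-1}v(I)=\tau_j^3v(I)$.
So Lemmas~\ref{lem:merge} and~\ref{lem:prune} apply, and since $v(I)=v(I')+v(I'')$ they give
\[
  \Delta_I(U_j(I))\le\Big(\frac{h(I)-1}L\,\theta_j+2^gR\,\theta_j^6+C\theta_j^2\Big)v(I).
\]
As $\theta_j\le\theta$, the assumption on $\theta$ makes the last two terms in the bracket sum to at most $\theta_j/L$.
The dimension bound follows from Lemma~\ref{lem:prune} and $\tau_j\ge\tau_1$, with $C_0=1$ and $C_j=C(1+C_{j-1})+\sum_{t=1}^{j-1}C_tC_{j-t}$.
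This proves~\eqref{eq:invariant}.

Consequently all spaces $V$ and $\bigoplus_jU_j(I)$ have dimension at most
\[
  N=C\tau_1^{-2g}=C\theta^{-4g6^{g-1}} .
\]
We let the algorithm stop if this bound is violated.
At the root, \eqref{eq:invariant} says that the squared distance from $T$ to $U_g(\N_d)$ is at most $4\theta$.
The error bound follows if each $\hat c_\nu$ has error at most $\sqrt{\theta/N}$.

All test polynomials have mean zero, degree at most $2g$ and norm at most $1$, after dividing $\omega$ by a constant.
They are independent of the batch on which they are evaluated.
Since $v(I)\ge1/d$, the entrywise accuracy $\eta=\tau_1/(CNd)$ suffices in every step.
There are $gL+2$ batches and at most $CdN^2$ estimates.
Lemma~\ref{lem:estimate} and a union bound give the sample size, because $L$, $\log d$ and $1/\tau_1$ are at most $N$.

The bases of the spaces $U_j(J)$, $J\subseteq I$, form lists as in Section~\ref{subsec:representations}.
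Hence every tensor used at the node $I$ has width $N^{O(1)}$.
Its Gram matrices, the conditions (a) and (b), and the values of all its test polynomials at one point cost $|I|N^{O(1)}$ operations.
Summing over the disjoint nodes of one height gives $dN^{O(1)}$ operations per sample.
\end{proof}

\subsection{Rounding and Refinement}\label{subsec:refine}

To iterate, we have to truncate the ranks after each pass.
The usual quasi-optimality factor of order $\sqrt d$ would force $\theta\lesssim1/d$ and ruin the bound.
For polynomials of bounded degree it can be avoided by always retaining the constant function.

\begin{lemma}\label{lem:round}
Let $\tilde u\in W_g^d$ be given with width $N$.
\begin{enumerate}
\item[(i)] In $CdN^{O(1)}$ operations one can compute $\hat u\in H_{R+1}(W_g^d)$, of width at most $R+1$, such that $\|\hat u-\tilde u\|_2\le\sqrt{gL}\,\|u-\tilde u\|_2$ for all $u\in H_R(W_g^d)$.
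\item[(ii)] In $Cd(NL)^{O(g)}$ operations one can compute $\hat u\in B_\rho(W_g^d)$ such that $\|\hat u-\tilde u\|_2\le\sqrt d\,\|u-\tilde u\|_2$ for all $u\in B_\rho(W_g^d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tilde c$ and $c$ be the coefficient tensors of $\tilde u$ and $u$.
By Pythagoras' theorem and induction, orthogonal projectors satisfy
\begin{equation}\label{eq:projectors}
  \|\tilde c-P_n\cdots P_1\tilde c\|^2\le\sum_i\|\tilde c-P_i\tilde c\|^2 .
\end{equation}

(i) For a node $I\ne\N_d$ set the row $\alpha_I=0$ of $\tilde c_I$ to zero.
Choose $R$ leading left singular vectors of this matrix, or all if there are fewer, each within one degree block.
Let $P_I$ act on the index $\alpha_I$ as the projector onto the span of these vectors and the unit vector at $\alpha_I=0$.
It preserves the degree, and the Eckart--Young theorem gives
\[
  \|\tilde c-P_I\tilde c\|^2\le\sum_{\alpha:\,\alpha_I\ne0}(\tilde c(\alpha)-c(\alpha))^2 .
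\]
A multi-index with $|\alpha|=g$ is counted by at most $g$ nodes of each depth.
We apply the $P_I$ from the root to the leaves, and~\eqref{eq:projectors} yields the error bound.
A projector applied after $P_I$ acts only on the rows or only on the columns of the unfolding at $I$, whose rank thus stays at most $R+1$.
Apart from the choice of the retained vectors this is the hierarchical SVD truncation, which is carried out within the format in $CdN^4$ operations~\cite{Gra10}.

(ii) Let $P_k$ project onto $\rho$ leading left singular vectors in each block of $\tilde c_{\N_k}$, and apply $P_{d-1},\dots,P_1$ in this order.
Later projectors do not increase the ranks of these blocks, and $\|\tilde c-P_k\tilde c\|\le\|\tilde c-c\|$.
So~\eqref{eq:projectors} gives the error bound.
This is the blockwise TT-SVD~\cite{Ose11,BGP22}, and it remains to write $\tilde u$ as a tensor train.
Each $\N_k$ is the disjoint union of at most $L$ maximal nodes.
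Multiply one member from each of their lists, where we may assume that the only member of order $0$ is $1$.
At most $(NL+1)^g$ of these products have order at most $g$.
Expanding the last node along its rightmost path expresses the products for $\N_k$ through those for $\N_{k-1}$ and powers of $e_k$.
The coefficients of these expansions, after normalization, are the required components.
\end{proof}

\begin{algorithm}[Recovery to accuracy $\varepsilon$]\label{alg:refine}
Put $R=(g+1)^2\rho^2$, $\theta=1/(CRL)$ with $C$ large enough, $n_*=\lceil\log_2(1/\varepsilon)\rceil$ and $u_0=0$.
For $n=0,\dots,n_*-1$:
\begin{enumerate}
\item apply Algorithm~\ref{alg:coarse} to fresh samples of $\big(x,\,2^n(y-u_n(x))\big)$ and call the result $\tilde u_n$;
\item round $u_n+2^{-n}\tilde u_n$ by Lemma~\ref{lem:round}(i) to obtain $u_{n+1}$.
\end{enumerate}
Return $u_{n_*}$.
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:exact}]
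By~\eqref{eq:inclusion} we have $u\in H_R(W_g^d)$.
Suppose that $u_n\in H_{R+1}(W_g^d)$ and $\|u-u_n\|_2\le2^{-n}$, which is true for $n=0$.
Then $2^n(u-u_n)$ lies in $H_{2R+1}(W_g^d)$ and has norm at most $1$.
Since $2^n\le1/\varepsilon$, the rescaled noise and model error have $L^4$-norms at most $\sigma/\varepsilon$ and $1/(\Lambda sd)$.
For $\Lambda\ge\Lambda_0$ we can therefore apply Proposition~\ref{prop:coarse} with rank $2R+1$ and failure probability $\delta/n_*$.
Together with Lemma~\ref{lem:round}(i) it gives
\[
  \|u-u_{n+1}\|_2\le(1+\sqrt{gL})\sqrt{5\theta}\;2^{-n}\le2^{-n-1}.
\]
Summing the costs and failure probabilities of the $n_*$ rounds proves the theorem.
For the corollary, run the algorithm with accuracy $\varepsilon/(1+\sqrt d)$ and apply Lemma~\ref{lem:round}(ii) to its output.
\end{proof}

\begin{remark}
The proof uses only $u\in H_R(W_g^d)$, so the theorem also covers homogeneous polynomials in the hierarchical Tucker format.
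Some assumption on the support of $\mu$ is needed for the method.
On $\{-1,1\}^d$ the monomial $x_{k_1}\cdots x_{k_g}$ has block size $1$ and a constant square, and finding it from noisy values is a sparse parity problem.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

We now ask whether the exponent $2$ and the assumption of homogeneity are artifacts of the method.
We reduce a testing problem to noisy regression and prove that low-degree tests cannot solve it.
This is a common form of evidence for computational hardness~\cite{KWB19}.
It is not a lower bound for all algorithms, and its predictions can fail~\cite{JV26}.

\subsection{A Testing Problem}

Let $\mu=\gamma$, and let $\xi$ have the density $\varphi(t)\propto(1+t^2)^{-3}$.
Since $\|\xi\|_4<\infty$, Theorem~\ref{thm:main} covers this noise.
Fix a univariate polynomial $p$ of degree at most $g$ with $\E p=0$ and $\E p^2=1$.
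Write $d=rm$ and $\lambda=r^{-1/2}$.

Under the hypothesis $\mathbb P$, a vector $a$ is drawn uniformly from the unit sphere of $\R^m$, and we observe $n$ independent copies of
\[
  z\sim\gamma^{\otimes m},\qquad y=\lambda p(\langle a,z\rangle)+\xi .
\]
Under $\mathbb Q$ the $n$ pairs are independent, and $z$ and $y$ are independent with the same marginals as before.

\begin{proposition}\label{prop:reduction}
Let $\mathcal M=S_{g,1}^d$, or $\mathcal M=B_1(W_g^d)$ if $p=h_g$.
Suppose that a polynomial-time algorithm approximates every $u\in\mathcal M$ of norm $1$ up to $1/10$, with probability at least $9/10$, from $M$ samples with noise $\xi$.
Suppose that its output is a polynomial of degree at most $g$ in the tensor train or hierarchical format.
Then $\mathbb P$ and $\mathbb Q$ can be distinguished in polynomial time with $n=M+O(d)$ and error probabilities at most $1/4$.
\end{proposition}

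\begin{proof}
Split $x$ into $r$ consecutive groups $x^{(1)},\dots,x^{(r)}\in\R^m$ and choose one index $b$ uniformly.
Draw independent uniform unit vectors $a_i$ for $i\ne b$.
For each of the first $M$ pairs put $x^{(b)}=z$, simulate the other groups, and add $\lambda\sum_{i\ne b}p(\langle a_i,x^{(i)}\rangle)$ to $y$.
Under $\mathbb P$, with $a_b=a$, we obtain noisy samples of
\[
  u=\sum_{i=1}^ru^{(i)},\qquad u^{(i)}=\lambda p(\langle a_i,x^{(i)}\rangle),
\]
and $b$ is independent of $u$ and of these samples.
The Hermite coefficients of $h_l(\langle a,\cdot\rangle)$ are $\sqrt{l!/\alpha!}\,a^\alpha$ for $|\alpha|=l$, so their blocks have rank at most one.
The first and last block of any unfolding have rank at most one, and only a group that is cut contributes to the other blocks.
Hence $u\in\mathcal M$, and $\|u\|_2=1$.

Let $\hat u$ be the output and $\hat u^{(i)}=\E[\hat u\mid x^{(i)}]-\E\hat u$.
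If the algorithm succeeds, then $\sum_i\|\hat u^{(i)}-u^{(i)}\|_2^2\le1/100$.
By Markov's inequality, $\|\hat u^{(b)}-u^{(b)}\|_2^2\le\lambda^2/10$ with total probability at least $0.81$.
In this case $q=\hat u^{(b)}/\|\hat u^{(b)}\|_2$ satisfies $\E[yq(z)]\ge0.9\lambda$ on fresh pairs.
Under $\mathbb Q$ this expectation is $0$.
The variance is bounded by Lemma~\ref{lem:moments}, so comparing the mean of $O(r)$ fresh values with $\lambda/2$ errs with probability at most $0.01$.
If no valid output appears in time, or if $\hat u^{(b)}=0$, we answer $\mathbb Q$.
\end{proof}

\subsection{Low-Degree Tests}

Let $\Adv_D$ be the supremum of $\E_{\mathbb P}F/(\E_{\mathbb Q}F^2)^{1/2}$ over all nonzero $F\in L^2(\mathbb Q)$ that are polynomials of total degree at most $D$ in the points $z$, with arbitrary dependence on the values $y$.
If $\Adv_D\to1$, the two means of any such $F$ differ by a vanishing fraction of its standard deviation under $\mathbb Q$.
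The first step of the following proof is the calculation of Damian, Pillaud-Vivien, Lee and Bruna~\cite{DPLB24} for single-index models.
The polynomial in part~(ii) is a weak-signal analogue of the hard non-polynomial link functions constructed there.

\begin{theorem}\label{thm:lower}
Let $m\to\infty$, $D=d^{o(1)}$ and $n\le d^\kappa$ with $\kappa$ fixed.
\begin{enumerate}
\item[(i)] If $g\ge4$ is even, $p=h_g$, $r=m^{g/2-1}$ and $\kappa<2-2/g$, then $\Adv_D\to1$.
\item[(ii)] For every $\kappa$ there are a degree $g$ and a polynomial $p$ such that $\Adv_D\to1$ for $r=m$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $t\sim\gamma$, and let $\bar\varphi(y)=\E_t\,\varphi(y-\lambda p(t))$ be the density of $y$. Put
\[
  \chi_l(y)=\E[h_l(t)\mid y]=\frac{\E_t[h_l(t)\varphi(y-\lambda p(t))]}{\bar\varphi(y)},\qquad\beta_l=\E\chi_l(y)^2 .
\]
Then $\beta_0=1$ and $\beta_l\le1$.
For fixed $a$ the likelihood ratio of one pair is $\sum_l\chi_l(y)h_l(\langle a,z\rangle)$.
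The number $\Adv_D$ is the norm of the projection of the full likelihood ratio onto the admissible $F$.
For unit vectors, $\E[h_l(\langle a,z\rangle)h_{l'}(\langle a',z\rangle)]=\delta_{ll'}\langle a,a'\rangle^l$.
For independent uniform $a,a'$, the moment $\E\langle a,a'\rangle^k$ lies between $0$ and $(k/m)^{k/2}$.
With $\vartheta=\sqrt{D/m}$ we thus obtain
\begin{equation}\label{eq:adv}
  1\le\Adv_D^2=\sum_{l_1+\dots+l_n\le D}\beta_{l_1}\cdots\beta_{l_n}\,\E\langle a,a'\rangle^{l_1+\dots+l_n}\le\exp\Big(n\sum_{l\ge1}\beta_l\vartheta^l\Big).
\end{equation}

The noise density satisfies $|\varphi^{(i)}|\le C_i\varphi$ and $\varphi(y-b)\le8(1+b^2)^3\varphi(y)$ for all $y,b\in\R$.
It follows that $\bar\varphi/\varphi$ is bounded below uniformly in $\lambda\le1$, and that the likelihood ratios are square integrable.
Taylor's theorem, applied to $\varphi(y-\lambda p(t))$ as a function of $\lambda$, now shows that for fixed $p$, $l$ and $k$
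\begin{equation}\label{eq:taylor}
  \E[p^ih_l]=0\ \text{ for }0\le i\le k\quad\Longrightarrow\quad\sup_y|\chi_l(y)|=O(\lambda^{k+1}),\quad\beta_l=O(r^{-k-1}).
\end{equation}

(i) Since $p$ is even, $\beta_l=0$ for odd $l$.
By~\eqref{eq:taylor}, $\beta_g=O(r^{-1})$, and $\beta_l=O(r^{-2})$ for the other $0<l<2g$.
As $d=m^{g/2}$,
\[
  \sum_{l\ge1}\beta_l\vartheta^l=O\big(r^{-2}\vartheta^2+r^{-1}\vartheta^g+\vartheta^{2g}\big)\le m^{1-g+o(1)}=d^{-2+2/g+o(1)},
\]
and~\eqref{eq:adv} proves the claim.

(ii) Fix an integer $k\ge\max\{2,4\kappa\}$ and consider the continuous polynomial map
\[
  \Phi:L^{2k}(\gamma)\to\R^{k\times k},\qquad\Phi(p)=\big(\E[p^ih_l]\big)_{1\le i,l\le k}.
\]
We show that $\Phi$ vanishes at a nonconstant polynomial.
By Lyapunov's theorem, the range of an atomless finite-dimensional vector measure is convex.
So there is a partition $\Omega_1,\dots,\Omega_k$ of $\R$ with $\int_{\Omega_b}h_l\,d\gamma=\frac1k\int h_l\,d\gamma$ for all $b$ and $0\le l\le k$.
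The step function $p_0=\sum_bb\,\mathbf 1_{\Omega_b}$ satisfies $\Phi(p_0)=0$.

The functions $p_0^{i-1}h_l$, $1\le i,l\le k$, are linearly independent.
Indeed, each $\Omega_b$ has positive measure, so a relation with coefficients $f_{il}$ forces $\sum_if_{il}b^{i-1}=0$ for all $b$ and $l$, and hence $f=0$.
Thus the derivative of $\Phi$ at $p_0$ is onto.
Polynomials are dense in $L^{2k}(\gamma)$, so this derivative is bijective on some finite-dimensional space $Y$ of polynomials.
By the implicit function theorem, every $p_1$ near $p_0$ has a correction $q\in Y$ with $\Phi(p_1+q)=0$, and $q\to0$ as $p_1\to p_0$.
If $p_1$ is a polynomial close enough to $p_0$, then $p_1+q$ is a nonconstant polynomial.

Centering and normalizing preserve $\Phi=0$, and we take the result as $p$.
By~\eqref{eq:taylor},
\[
  \sum_{l\ge1}\beta_l\vartheta^l=O\big(m^{-k-1}+\vartheta^{k+1}\big)\le d^{-(k+1)/4+o(1)},
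\]
and the claim follows again from~\eqref{eq:adv}.
\end{proof}

Suppose that no polynomial-time algorithm outperforms low-degree tests on these problems.
Then Proposition~\ref{prop:reduction} and Theorem~\ref{thm:main} place the optimal sample exponent for efficient noisy regression on $B_1(W_g^d)$ between $2-2/g$ and $2$, for Gaussian points and even $g\ge4$.
Under the same hypothesis the exponent for $S_{g,1}^d$ tends to infinity with $g$, although this set also has only $O(d)$ parameters.

\section{Conclusion}

We have shown that homogeneous block-sparse tensor trains of any fixed degree and block size can be recovered efficiently from $d^{2+o(1)}$ random samples, although their ambient space has dimension of order $d^g$.
Homogeneity makes the symmetrized reduced density matrices observable, and the information lost by symmetrization is controlled by lower degrees.
The lower bounds suggest that inhomogeneous trains require further assumptions, such as a decay of their homogeneous parts.

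The result concerns the dependence on $d$.
The factor $\Lambda$ is far too large for practical use, and we make no claim about alternating least squares.
It remains open whether $\Lambda$ can be replaced by $C(\rho\log 2d)^{O(1)}$ with an absolute exponent, and what the exact sample exponent is for a given degree.

\begin{thebibliography}{APVZ14}

\bibitem[APVZ14]{APVZ14} A.~Andoni, R.~Panigrahy, G.~Valiant and L.~Zhang. Learning sparse polynomial functions. \emph{Proc.\ SODA}, 2014.

\bibitem[BBK+24]{BBK24} A.~Bakshi, J.~Bostanci, W.~Kretschmer, Z.~Landau, J.~Li, A.~Liu, R.~O'Donnell and E.~Tang. Learning the closest product state. arXiv:2411.04283.

\bibitem[BGP22]{BGP22} M.~Bachmayr, M.~G\"otte and M.~Pfeffer. Particle number conservation and block structures in matrix product states. \emph{Calcolo} 59, 2022.

\bibitem[CLX22]{CLX22} J.-F.~Cai, J.~Li and D.~Xia. Provable tensor-train format tensor completion by Riemannian optimization. \emph{J.\ Mach.\ Learn.\ Res.} 23, 2022.

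\bibitem[CM20]{CM20} S.~Chen and R.~Meka. Learning polynomials of few relevant dimensions. \emph{Proc.\ COLT}, 2020. arXiv:2004.13748.

\bibitem[CPF+10]{CPF10} M.~Cramer, M.~B.~Plenio, S.~T.~Flammia et al. Efficient quantum state tomography. \emph{Nat.\ Commun.} 1:149, 2010.

\bibitem[DPLB24]{DPLB24} A.~Damian, L.~Pillaud-Vivien, J.~D.~Lee and J.~Bruna. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.

\bibitem[EST22]{EST22} M.~Eigel, R.~Schneider and P.~Trunschke. Convergence bounds for empirical nonlinear least-squares. \emph{ESAIM Math.\ Model.\ Numer.\ Anal.} 56, 2022. arXiv:2001.00639.

\bibitem[Gra10]{Gra10} L.~Grasedyck. Hierarchical singular value decomposition of tensors. \emph{SIAM J.\ Matrix Anal.\ Appl.} 31, 2010.

\bibitem[GST21]{GST21} M.~G\"otte, R.~Schneider and P.~Trunschke. A block-sparse tensor train format for sample-efficient high-dimensional polynomial regression. arXiv:2104.14255.

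\bibitem[JV26]{JV26} H.~Jia and A.~Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594.

\bibitem[KWB19]{KWB19} D.~Kunisky, A.~S.~Wein and A.~S.~Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

\bibitem[LL22]{LL22} A.~Liu and J.~Li. Clustering mixtures with almost optimal separation in polynomial time. \emph{Proc.\ STOC}, 2022.

\bibitem[MN22]{MN22} B.~Michel and A.~Nouy. Learning with tree tensor networks: complexity estimates and model selection. \emph{Bernoulli} 28, 2022. arXiv:2007.01165.

\bibitem[MOO10]{MOO10} E.~Mossel, R.~O'Donnell and K.~Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. \emph{Ann.\ of Math.} 171, 2010.

\bibitem[NP12]{NP12} I.~Nourdin and G.~Peccati. \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press, 2012.

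\bibitem[Ose11]{Ose11} I.~V.~Oseledets. Tensor-train decomposition. \emph{SIAM J.\ Sci.\ Comput.} 33, 2011.

\bibitem[QWZ24]{QWZ24} Z.~Qin, M.~B.~Wakin and Z.~Zhu. Guaranteed nonconvex factorization approach for tensor train recovery. arXiv:2401.02592.

\bibitem[Tru21]{Tru21} P.~Trunschke. Convergence bounds for nonlinear least squares and applications to tensor recovery. arXiv:2108.05237.

\bibitem[WNL23]{WNL23} Z.~Wang, E.~Nichani and J.~D.~Lee. Learning hierarchical polynomials with three-layer neural networks. arXiv:2311.13774.

\bibitem[Zhe26]{Zhe26} Z.~Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116.

\end{thebibliography}
\end{document}
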